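# A Sharp CANDECOMP/PARAFAC Uniqueness Condition for Subspace-Constrained Loadings, With Application to Vector Sensor Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study uniqueness of the complex three-way CANDECOMP/PARAFAC (CP) decomposition when one loading matrix has full column rank. A second loading matrix is fixed, and each column of the third is generic in its own prescribed subspace. We derive a sufficient condition in terms of ranks, Kruskal ranks and subspace dimensions. For one-dimensional subspaces it is the Lovitz–Petrov condition for this setting, which contains that of Guo *et al.* and Stegeman. For $q$-dimensional subspaces that pairwise intersect trivially, the Kruskal rank of the fixed matrix enters with a factor $q$, and the resulting bound is sharp. For unconstrained columns the condition is necessary and sufficient. As an application, consider $M$ complete electromagnetic vector sensors, linearly independent signals, and any distinct directions-of-arrival (DOAs) whose spatial steering matrix has Kruskal rank $M$. Then up to $2M+2$ sources are identifiable for almost all polarizations, against at most $M+4$ under the earlier rank conditions.

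**Index Terms**—CANDECOMP/PARAFAC uniqueness, identifiability, Kruskal rank, polarization, vector sensor array processing.

## I. INTRODUCTION

An electromagnetic (EM) vector sensor records the six field components at one point [2]. An array of identical vector sensors has the multiple invariance structure that Sidiropoulos *et al.* [3] linked to the CP model. Uniqueness conditions for CP therefore tell how many sources such an array can localize. Guo *et al.* [1] followed this route. Their main theorem, obtained independently by Stegeman [6], relaxes Kruskal's condition [4] when one loading matrix has full column rank. For $M$ vector sensors it covers at most $M+4$ sources.

Three kinds of results go further. Let $K$ be the number of components, and let the other two loading matrices have $M$ and $P$ rows.

The first kind uses ranks of submatrices. It includes condition $(\mathrm H_2)$ of Domanov and De Lathauwer [7], which goes back to [4], and the theorem of Lovitz and Petrov [8], for which Sivan [9] recently gave a polynomial-time algorithm. These conditions still require $K\le M+P-2$.

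The second kind tests a given pair of loading matrices [5], [10], [11]. Such tests need the numerical values of both matrices.

The third kind reaches $K\le (M-1)(P-1)$ for $M,P\ge3$, provided that both matrices are generic [12]–[14]. It does not apply to a prescribed steering matrix. Nor does it apply to the response of a vector sensor, which is confined to a two-dimensional subspace once the DOA is fixed.

This paper gives one condition (Theorem 1) that contains the first and third kinds of results, in the full column rank setting, and covers the cases between them. One loading matrix is fixed, and each column of the other is generic only within a prescribed subspace. We show that the new bounds are sharp (Proposition 1 and Theorem 2). For vector sensor arrays we obtain the bound $2M+2$ under the assumptions of [1], for almost all polarizations. An almost-sure analysis in the spirit of Wax and Ziskind [15] was proposed as future work in [1]. Here the DOAs and the array need not be generic.

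Section II describes the data model. Section III recalls existing results and states the new ones. Section IV treats DOA estimation, and Section V concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

Let $K$ narrowband, completely polarized, far-field signals of wavelength $\lambda$ reach $M$ identical vector sensors located at $\mathbf r_1,\dots,\mathbf r_M$. An azimuth $\phi$ and an elevation $\psi$ define the orthonormal vectors

$$\mathbf u=\begin{bmatrix}\cos\phi\cos\psi\\ \sin\phi\cos\psi\\ \sin\psi\end{bmatrix},\qquad \mathbf e_1=\begin{bmatrix}-\sin\phi\\ \cos\phi\\0\end{bmatrix},\qquad \mathbf e_2=\mathbf u\times\mathbf e_1 .$$

The $k$th source has the spatial steering vector $\mathbf a_k=[\exp(2\pi\mathrm i\,\mathbf r_m^T\mathbf u_k/\lambda)]_{m=1}^M$. The response $\mathbf b_k$ of one sensor lies in the two-dimensional subspace [2]

$$W(\mathbf u_k)=\left\{\begin{bmatrix}\mathbf e\\ \mathbf u_k\times\mathbf e\end{bmatrix}:\ \mathbf e\in\mathbb C^3,\ \mathbf u_k^T\mathbf e=0\right\}\subset\mathbb C^6. \tag{1}$$

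The two polarization angles select the direction of $\mathbf b_k$ in this subspace. They do so real-analytically, and every direction occurs. With $\mathbf C$ the matrix of signal samples, the noise-free data are

$$\mathbf Y=(\mathbf A\odot\mathbf B)\,\mathbf C^T, \tag{2}$$

where $\odot$ is the Khatri–Rao product. This is an unfolded three-way CP model.

## III. UNIQUENESS OF THE THREE-WAY CP DECOMPOSITION

In this section $\mathbf A\in\mathbb C^{M\times K}$ and $\mathbf B\in\mathbb C^{P\times K}$ are general matrices, $K\ge2$, and **$\mathbf C$ has full column rank**. The decomposition (2) is *unique* if it is minimal and determined up to permutation and scaling of the columns. The Kruskal rank $k_{\mathbf A}$ is the largest $\ell$ such that any $\ell$ columns of $\mathbf A$ are independent. For $S\subseteq\{1,\dots,K\}$, $\mathbf A_S$ is the corresponding column submatrix.

Jiang and Sidiropoulos [5] proved the following criterion (see also [7, Theorem 1.11]):

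> The decomposition (2) is unique if and only if $\sum_k d_k\mathbf a_k\mathbf b_k^T$ has rank at least two whenever at least two of the $d_k$ are nonzero.

The theorem of [1], [6] gives uniqueness when $k_{\mathbf A},k_{\mathbf B}\ge2$ and

$$\operatorname{rank}(\mathbf A)+k_{\mathbf B}\ge K+2\quad\text{or}\quad \operatorname{rank}(\mathbf B)+k_{\mathbf A}\ge K+2. \tag{3}$$

These hypotheses imply the weaker sufficient condition $(\mathrm H_2)$ [7]:

$$|S|\le \operatorname{rank}(\mathbf A_S)+\operatorname{rank}(\mathbf B_S)-2\quad\text{whenever } |S|\ge2. \tag{4}$$

Since $\mathbf C$ has full column rank, (4) is also exactly the condition of [8, Theorem 2].

Now fix $\mathbf A$ with $k_{\mathbf A}\ge2$, which is necessary for uniqueness. Fix nonzero subspaces $W_1,\dots,W_K\subseteq\mathbb C^P$ and require $\mathbf b_k\in W_k$. A property holds for *generic* $\mathbf B$ if it holds outside a proper algebraic subset of $W_1\times\dots\times W_K$, and hence almost everywhere on that space. We use the following notation:

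- $r_A(S)$ and $k_A(S)$ are the rank and the Kruskal rank of $\mathbf A_S$.
- $w(S)=\dim\sum_{k\in S}W_k$.
- $k_B(S)$ is the Kruskal rank of $\mathbf B_S$ for generic $\mathbf B$.
- $\sigma(S)=1$ if $W_k\cap W_l=\{\mathbf 0\}$ for all distinct $k,l\in S$, and $\sigma(S)=0$ otherwise.
- $q(S)=\min_{k\in S}\dim W_k-1+\sigma(S)$.

Generic nonuniqueness is described by the following object. An *ambiguity* on $S$, where $|S|\ge2$, is an irreducible, Zariski locally closed set $\Gamma$ of tuples $(\mathbf v_k)_{k\in S}$, with $\mathbf v_k\in W_k\setminus\{\mathbf 0\}$, such that:

1. $\Gamma$ is stable under multiplication by a common nonzero scalar;
2. $\operatorname{rank}\sum_{k\in S}\mathbf a_k\mathbf v_k^T\le1$ on $\Gamma$;
3. the image of $\Gamma$ in the product of projective spaces $\prod_{k\in S}\mathbb P(W_k)$ is dense.

Two lemmas show that an ambiguity needs many columns.

**Lemma 1:** If $S$ carries an ambiguity, then
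$$|S|\ge q(S)\,(r_A(S)-2)+k_B(S).$$

*Proof:* See Appendix A. □

**Lemma 2:** Suppose that $S$ carries an ambiguity and that, for generic $\mathbf B$, every column of $\mathbf B_S$ lies in the span of the others. Then $|S|\ge r_A(S)+w(S)-1$ and
$$|S|\ge q(S)\,(k_A(S)-2)+w(S)+\sigma(S).$$

*Proof:* See Appendix B. □

**Theorem 1:** Let $\mathbf C$ have full column rank and let $k_{\mathbf A}\ge2$. Suppose that every $S$ with $|S|\ge2$ satisfies at least one of

$$|S|\le r_A(S)+w(S)-2, \tag{5a}$$
$$|S|\le q(S)\,(r_A(S)-2)+k_B(S)-1, \tag{5b}$$
$$|S|\le q(S)\,(k_A(S)-2)+w(S)-1+\sigma(S). \tag{5c}$$

Then (2) is unique for generic $\mathbf B\in W_1\times\dots\times W_K$. The exceptional set does not depend on $\mathbf C$.

*Proof:* See Appendix C. □

If every $W_k$ is a line, then $\mathbf B$ is fixed up to column scaling and genericity is no restriction. Theorem 1 then reduces to (4), so it contains the theorem of [1]. The new content is in (5b) and (5c), which correspond to the two alternatives in (3) but multiply the contribution of $\mathbf A$ by $q$.

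For $q$-dimensional subspaces with trivial pairwise intersections, (5c) reads $|S|\le q(k_A(S)-2)+w(S)$. This is sharp for all admissible parameters. The example below uses Vandermonde vectors, as does Derksen's proof that Kruskal's inequality is sharp [16].

**Proposition 1:** Let $q\ge1$, $M\ge2$, $P\ge2q$ and $K=q(M-2)+P+1$. There exist $\mathbf A$ with $k_{\mathbf A}=M$, and $q$-dimensional subspaces $W_k$ spanning $\mathbb C^P$ with trivial pairwise intersections, such that every proper subset $S$ with $|S|\ge2$ satisfies (5a) or (5c), but (2) is not unique for any $\mathbf B\in\prod_kW_k$.

*Proof:* Write $P=p_1+\dots+p_q$ with all $p_i\ge2$, and let $\boldsymbol\nu_p(t)=[1,t,\dots,t^{p-1}]^T$. Put
$$U(t)=\bigoplus_{i}\mathbb C\,\boldsymbol\nu_{p_i}(t)\subset\bigoplus_i\mathbb C^{p_i}.$$
For distinct $t_1,\dots,t_K$, take $\mathbf a_k=\boldsymbol\nu_M(t_k)$ and $W_k=U(t_k)$. Then $w(S)=\sum_i\min(|S|,p_i)$, so the pairwise intersections are trivial. Inequality (5a) holds if $|S|\le\max(M,p_1,\dots,p_q)$, and (5c) holds for every larger proper subset.

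All the spaces $\boldsymbol\nu_M(t)\otimes U(t)$ lie in the space $L$ of $q$-tuples of $M\times p_i$ Hankel matrices. Its dimension is $\sum_i(M+p_i-1)=K+q-1$. If the $\mathbf a_k\otimes\mathbf b_k$ are dependent, uniqueness fails. Otherwise their span has codimension $q-1$ in $L$, so it meets every $\boldsymbol\nu_M(t)\otimes U(t)$ nontrivially. Any $t\notin\{t_k\}$ gives a further rank-one matrix in the span, which violates the criterion of [5]. □

When the columns of $\mathbf B$ are unconstrained, Theorem 1 is exact for every $\mathbf A$.

**Theorem 2:** Let $\mathbf C$ have full column rank, $k_{\mathbf A}\ge2$ and $P\ge2$. Then (2) is unique for generic $\mathbf B\in\mathbb C^{P\times K}$ if and only if

$$|S|\le\max\{\,r_A(S)+P-2,\ (P-1)(r_A(S)-1)\,\}\quad\text{whenever }|S|\ge2. \tag{6}$$

*Proof:* See Appendix D. □

For $M,P\ge3$, the bound $K\le(M-1)(P-1)$ of [12]–[14] thus holds for *every* $\mathbf A$ with $k_{\mathbf A}=M$, and not only for generic $\mathbf A$. Theorem 2 also shows that the term $-1$ in (5b) cannot be dropped in general. Its range extends beyond that of the rank test of [5], [10], which requires $\binom K2\le\binom M2\binom P2$. For example, that test must fail when $M=P=5$ and $K=16$.

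## IV. APPLICATION TO UNIQUENESS IN DOA ESTIMATION WITH A VECTOR SENSOR ARRAY

We return to Section II, with $W_k=W(\mathbf u_k)$. As in [1], we assume that *A1) the DOAs are distinct* and *A2) the signal matrix has full column rank*.

Uniqueness of (2) determines the DOAs. Indeed, if $\mathbf e$ and $\mathbf h$ are the two halves of any nonzero multiple of $\mathbf b_k$, then $\mathbf u_k=(\mathbf e\times\bar{\mathbf h})/\|\mathbf e\|^2$.

### A. The Case of Generic Polarizations

**Corollary 1:** Assume A1), A2) and $k_{\mathbf A}\ge2$. Then (2) is unique for almost all polarizations in either of the following cases:

1. $K\le2k_{\mathbf A}+2$;
2. $|S|\le\max\{r_A(S)+4,\ 2r_A(S)+1\}$ whenever $|S|\ge2$.

*Proof:* We use circular polarizations, whose role in the linear dependence of sensor responses is known from [17]. Let $\boldsymbol\epsilon=\mathbf e_1+\mathrm i\mathbf e_2$. The space $W(\mathbf u)$ is spanned by $(\boldsymbol\epsilon,-\mathrm i\boldsymbol\epsilon)$ and $(\bar{\boldsymbol\epsilon},\mathrm i\bar{\boldsymbol\epsilon})$. After a fixed change of basis of $\mathbb C^6$,

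$$W(\mathbf u)=\mathbb C\boldsymbol\epsilon\oplus\mathbb C\bar{\boldsymbol\epsilon}\subset\mathbb C^3\oplus\mathbb C^3. \tag{7}$$

We have $\boldsymbol\epsilon^T\boldsymbol\epsilon=0$ and $\mathbf u=\mathrm i\,\boldsymbol\epsilon\times\bar{\boldsymbol\epsilon}/\|\boldsymbol\epsilon\|^2$. Distinct DOAs therefore give distinct points on a smooth conic, and any three such points are independent. It follows that $w(S)=2\min(|S|,3)$, $\sigma(S)=1$ and $q(S)=2$. Placing up to three columns in each summand of (7) shows that $k_B(S)=\min(|S|,6)$.

Hence (5a) holds whenever $|S|\le6$. For $|S|>6$, the right-hand sides of (5a)–(5c) are $r_A(S)+4$, $2r_A(S)+1$ and $2k_A(S)+2$. Since $k_A(S)\ge\min(|S|,k_{\mathbf A})$, Theorem 1 applies in both cases.

The exceptional set is invariant under column scaling. The exceptional polarization angles thus lie in the zero set of a nonzero real-analytic function, which has measure zero. □

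Under the further assumption *A3) $k_{\mathbf A}=M$* made in [1], with $M\ge2$, we obtain

$$K\le 2M+2. \tag{8}$$

Conditions (3) and (4) cannot certify more than $M+4$ sources, whatever the polarizations. With ten sensors, (8) raises this number from 14 to 22. The second case of Corollary 1 covers arrays with rank ambiguities.

### B. Sharpness of the Bound

Consider a linear equally spaced array along the first axis, with spacing $(M+2)\lambda$, and sources with $\psi_k=0$. The function $(M+2)\cos\phi-\phi/(2\pi)$ takes $2M+5$ integer values on $[0,\pi]$. Choose the $\phi_k$ among the corresponding points and set $t_k=e^{\mathrm i\phi_k}$. Then $\mathbf a_k=\boldsymbol\nu_M(t_k)$, so $k_{\mathbf A}=M$ whenever $K\ge M$.

The vectors $\boldsymbol\epsilon$ and $\bar{\boldsymbol\epsilon}$ equal $[-\sin\phi,\cos\phi,\pm\mathrm i]^T$. Each is $t^{-1}$ times a fixed invertible linear image of $\boldsymbol\nu_3(t)$, where $t=e^{\mathrm i\phi}$. By (7), this is the construction of Proposition 1 with $q=2$ and $p_1=p_2=3$. With $K=2M+3$, the decomposition is therefore nonunique for every choice of polarizations.

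Thus (8) is the best bound for CP uniqueness that follows from A1), A2) and $k_{\mathbf A}=M$. Methods that also use a known array geometry are not subject to this limit.

Exceptional polarizations do occur. If $M+2$ of these sources have the same circular polarization, we obtain the construction of Proposition 1 with $q=1$ and $P=3$, and uniqueness fails.

## V. CONCLUSION

We have extended the rank conditions for CP uniqueness with a full column rank loading matrix to the case where the columns of another loading matrix are generic in prescribed subspaces. In this setting the result contains both the Lovitz–Petrov condition and the optimal generic bound. It is sharp for subspaces with trivial pairwise intersections and exact for unconstrained columns. Under A1)–A3) it gives $2M+2$ identifiable sources for almost all polarizations. We do not know whether $k_A(S)$ can be replaced by $r_A(S)$ in (5c).

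## APPENDIX A
## PROOF OF LEMMA 1

We bound the dimension of the set of ambiguous configurations, a strategy also used in [14], [15]. Standard facts on dimensions of images and fibers can be found in [18].

Let $\Gamma$ be an ambiguity on $S$. Write $n=|S|$, $r=r_A(S)$, $q=q(S)$, and $N_T=\sum_{k\in T}\dim W_k$ for $T\subseteq S$. Properties 1) and 3) give

$$\dim\Gamma\ge N_S-n+1. \tag{A1}$$

To *shrink* $\Gamma$ means to replace it by a nonempty open subset that is stable under scaling. The result is again an ambiguity.

After shrinking, $\mathbf X=\sum_{k\in S}\mathbf a_k\mathbf v_k^T$ has constant rank. If the rank is one, write $\mathbf X=\mathbf a\mathbf b^T$. The directions of $\mathbf a$ and $\mathbf b$ are regular maps on $\Gamma$. If $\mathbf X=\mathbf 0$, put $\mathbf b=\mathbf 0$; a constant $\mathbf a$ is chosen below.

If $\sigma(S)=1$ and $\mathbf b\ne\mathbf 0$, at most one index $k_0$ has $\mathbf b\in W_{k_0}$ throughout $\Gamma$. In this case we shrink so that $\mathbf b\notin W_k$ for every other $k$. In all cases, apart from this possible index $k_0$,

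$$\dim\big((W_k+\mathbb C\mathbf b)/\mathbb C\mathbf b\big)\ge q. \tag{A2}$$

When $\sigma(S)=0$, this holds because $\dim W_k\ge q+1$.

*Coordinates.* Choose $J=\{j_1,\dots,j_{r-2}\}\subseteq S\setminus\{k_0\}$ so that the $\mathbf a_j$, $j\in J$, are independent. If $\mathbf X\neq\mathbf 0$, require them to be independent modulo $\mathbf a$. This is possible at any one point of $\Gamma$, because deleting a column and factoring out $\mathbf a$ each lower the rank by at most one. After shrinking, it holds throughout $\Gamma$.

Let $V_t=\operatorname{span}(\mathbf a_{j_1},\dots,\mathbf a_{j_t})$, with $V_0=\{\mathbf 0\}$. Partition $S$ into

$$D_t=\{k:\mathbf a_k\in V_t\setminus V_{t-1}\}\quad(1\le t\le r-2),\qquad T=\{k:\mathbf a_k\notin V_{r-2}\}.$$

Complete the $\mathbf a_j$, $j\in J$, to a basis of the range of $\mathbf A_S$ by two vectors $\mathbf f_0,\mathbf f_1$. Choose them so that every $\mathbf a_k$, $k\in T$, has a nonzero $\mathbf f_0$-coordinate. If $\mathbf X\ne\mathbf 0$, require the same of $\mathbf a$, shrinking if necessary. Rescaling the pairs $(\mathbf a_k,\mathbf v_k)$ and $(\mathbf a,\mathbf b)$ makes these coordinates equal to one.

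Let $z_k$ and $z$ be the $\mathbf f_1$-coordinates of $\mathbf a_k$ and $\mathbf a$. Let $\gamma_{jk}$ and $\gamma_j$ be their coordinates along $\mathbf a_j$. If $\mathbf X=\mathbf 0$, take $\mathbf a=\mathbf f_0+z\mathbf f_1$ with a constant $z\notin\{z_k\}$. The identity $\mathbf X=\mathbf a\mathbf b^T$ now reads

$$\mathbf b=\sum_{k\in T}\mathbf v_k,\qquad \sum_{k\in T}(z-z_k)\mathbf v_k=\mathbf 0, \tag{A3}$$

$$\sum_{k\in S}\gamma_{jk}\mathbf v_k=\gamma_j\mathbf b\qquad(j\in J). \tag{A4}$$

Set $\eta=0$ if $z$ is constant on $\Gamma$. Otherwise set $\eta=1$ and shrink so that $z\notin\{z_k\}$. Let $D=\{k\in T:z_k\ne z\}$. This set is nonempty, since $\mathbf A_S$ has rank $r$ and so the $z_k$, $k\in T$, are not all equal.

*Dimension count.* Consider the map that sends a point of $\Gamma$ to $(z,(\mathbf v_k)_{k\in T})$. For each $z$, the second equation in (A3) is a linear system of rank $w(D)$. The image therefore has dimension at most $N_T-w(D)+\eta$.

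On a fiber, $\mathbf b$ is fixed. Choose the remaining vectors block by block, in the order $D_{r-2},\dots,D_1$. Equation (A4) for $j=j_t$ does not involve $D_1,\dots,D_{t-1}$, and $\gamma_{jj}=1$. Modulo $\mathbb C\mathbf b$, it is an affine system in the block $D_t$, of rank at least $q$ by (A2). Each fiber thus has dimension at most $N_S-N_T-q(r-2)$. Comparing with (A1) gives

$$n\ge q(r-2)+w(D)+1-\eta. \tag{A5}$$

By (A3) and property 3), the columns of a generic $\mathbf B_D$ are dependent. Hence $|D|>k_B(S)$, and so $w(D)\ge k_B(S)$. The lemma follows from (A5). □

## APPENDIX B
## PROOF OF LEMMA 2

Write $n=|S|$, $w=w(S)$, $q=q(S)$, $\sigma=\sigma(S)$ and $\rho=k_A(S)$.

Fix $l\in S$ and generic values of the other columns of $\mathbf B_S$. Their span contains a generic vector of $W_l$, and hence all of $W_l$. A generic $\mathbf B_S$ therefore has rank $w$. Shrink $\Gamma$ so that every subfamily of $(\mathbf v_k)$ has its generic rank. Sylvester's rank inequality gives $1\ge r_A(S)+w-n$, which is the first assertion.

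The first assertion implies the second if $\rho=2$ or $q\le1$. Assume from now on that $\rho\ge3$ and $q\ge2$.

Multiply $\mathbf A_S$ on the left by a generic $\rho\times M$ matrix. Its rank and Kruskal rank then both equal $\rho$, and $\Gamma$ remains an ambiguity. Apply the construction of Appendix A. Now $D_t=\{j_t\}$, $T=S\setminus J$, and the $z_k$, $k\in T$, are distinct. Equation (A4) becomes

$$\mathbf v_j=\gamma_j\mathbf b-\sum_{k\in T}\gamma_{jk}\mathbf v_k\qquad(j\in J). \tag{B1}$$

The vectors $\mathbf v_k$, $k\in T$, therefore have rank $w$. In particular, $w(T)=w$.

If $z$ is a constant outside $\{z_k\}_{k\in T}$, then $D=T$ and (A5) gives $n\ge q(\rho-2)+w+1$, as required. This covers $\mathbf X=\mathbf 0$. Two cases remain:

- a) $z=z_l$ for some $l\in T$. Then $D=T\setminus\{l\}$, $w(D)\ge w-1$ and $\eta=0$.
- b) $z$ is not constant. Then $D=T$ and $\eta=1$.

In both, (A5) gives $n\ge q(\rho-2)+w$. This proves the lemma when $\sigma=0$.

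Suppose, for a contradiction, that $\sigma=1$ and $n=q(\rho-2)+w$. Let $\pi_j$ be the quotient map modulo $W_j$. It is injective on every $W_k$, $k\in T$, and $\pi_j\mathbf b\ne\mathbf 0$ for $j\in J$. Hence (B1) determines $\gamma_j$ and $\mathbf v_j$ from $(\mathbf v_k)_{k\in T}$, and the map used in the dimension count is injective. With (A1), this yields

$$N_T-w+1+\sum_{j\in J}(\dim W_j-q)\ \le\ \dim\Gamma\ \le\ N_T-w(D)+\eta\ \le\ N_T-w+1. \tag{B2}$$

Since $\dim W_j\ge q$, equality holds throughout, and $\dim W_j=q$ for all $j\in J$.

*Case a).* By (B2), $w(D)=w-1$. Also by (B2), the tuples $(\mathbf v_k)_{k\in T}$ are dense in the linear space defined by the second equation of (A3). In that space $\mathbf v_l\in W_l$ is unconstrained. Rewrite (B1) as

$$\mathbf v_j=(\gamma_j-\gamma_{jl})\mathbf b-\mathbf s_j,\qquad \mathbf s_j=\sum_{k\in D}(\gamma_{jk}-\gamma_{jl})\mathbf v_k .$$

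The vectors $\pi_j\mathbf b$ and $\pi_j\mathbf s_j$ are dependent on $\Gamma$. By density, they are dependent on the whole linear space.

Suppose that $\pi_j\mathbf s_j\ne\mathbf 0$ at some point. Varying only $\mathbf v_l$ gives $\pi_jW_l\subseteq\mathbb C\,\pi_j\mathbf s_j$, which is impossible because $\dim W_l\ge2$. Thus $\pi_j\mathbf s_j=\mathbf 0$, so $\gamma_j=\gamma_{jl}$ and $\mathbf v_j=-\mathbf s_j$.

Every $\mathbf v_j$, $j\in J$, now lies in the span of $(\mathbf v_k)_{k\in D}$. So does $\mathbf v_l$, since by hypothesis it lies in the span of the other columns. This gives $w(D)=w$, a contradiction.

*Case b).* Put $\mathbf y_k=(z-z_k)\mathbf v_k$ and

$$Y=\Big\{y\in\prod_{k\in T}W_k:\ \sum_{k\in T}\mathbf y_k=\mathbf 0\Big\},\qquad \dim Y=N_T-w .$$

By (B2), the pairs $(z,y)$ arising from $\Gamma$ are dense in $\mathbb C\times Y$. By property 3), each projection $Y\to W_k$ is onto. We show in three steps that, for each $j\in J$, the direction of $\mathbf v_j$ depends only on $y$.

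*Step 1: $\gamma_j$ depends only on $z$.* Define linear maps on $Y$ by

$$G_z(y)=\sum_{k\in T}\frac{\pi_j\mathbf y_k}{z-z_k},\qquad F_z(y)=\sum_{k\in T}\frac{\gamma_{jk}\,\pi_j\mathbf y_k}{z-z_k}.$$

On $\Gamma$ we have $F_z(y)=\gamma_jG_z(y)$ and $G_z(y)=\pi_j\mathbf b\neq\mathbf 0$. By density, $F_z(y)$ and $G_z(y)$ are dependent for all $y\in Y$ and all $z\notin\{z_k\}$.

As $z\to z_k$, the map $(z-z_k)G_z$ tends to $y\mapsto\pi_j\mathbf y_k$, which has rank at least two. Hence $G_z$ has rank at least two for all but finitely many $z$.

For such $z$, write $F_z(y)=\theta(y)G_z(y)$ wherever $G_z(y)\ne\mathbf 0$. If $G_z(y)$ and $G_z(y')$ are independent, evaluation at $y+y'$ gives $\theta(y)=\theta(y')$. Any two points outside $\ker G_z$ have a common partner $y'$ of this kind, so $\theta$ is constant. Thus $F_z=g(z)G_z$, where $g$ is rational because it is a ratio of matrix entries. Letting $z\to z_k$ shows that $g$ is finite at $z_k$, with $g(z_k)=\gamma_{jk}$. After shrinking $\Gamma$, (B1) becomes

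$$\mathbf v_j=\sum_{k\in T}\xi_k(z)\,\mathbf y_k,\qquad \xi_k(z)=\frac{g(z)-g(z_k)}{z-z_k}. \tag{B3}$$

Let $E\subseteq\mathbb C^T$ be the span of the all-ones vector $\mathbf 1$ and the vectors $\boldsymbol\xi(z)$. Since $F_z=g(z)G_z$,

$$\sum_{k\in T}\xi_k\,\pi_j\mathbf y_k=\mathbf 0\qquad\text{for all }\boldsymbol\xi\in E,\ y\in Y. \tag{B4}$$

*Step 2: no $\boldsymbol\xi\in E$ has exactly two zero entries.* Suppose that the zeros are at $l$ and $l'$. By (B4), the rule
$$H\Big(\sum_{k\in T}\mathbf y_k\Big)=\sum_{k\in T}\xi_k\,\pi_j\mathbf y_k\qquad(\mathbf y_k\in W_k)$$
defines a linear map on the $w$-dimensional space $\sum_{k\in T}W_k$. It vanishes on $W_l\oplus W_{l'}$, so $\operatorname{rank}H\le w-2q$.

The image of $H$ is $\pi_j\big(\sum_{k\in T\setminus\{l,l'\}}W_k\big)$. The vectors $(\mathbf v_k)_{k\in T}$ have rank $w$ and satisfy the relation (A3), whose coefficients are all nonzero. Deleting one of them preserves the rank, and deleting a second lowers it by at most one. Hence $w(T\setminus\{l,l'\})\ge w-1$. As $\dim W_j=q$, we get $\operatorname{rank}H\ge w-1-q$. The two bounds force $q\le1$, a contradiction.

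*Step 3: $\dim E\le2$.* Write $g=R_1/R_2$ with coprime polynomials, and let $\delta$ be the larger of their degrees. Then $R_2(z_k)\ne0$ and

$$\xi_k(z)=\frac{\beta(z_k,z)}{R_2(z_k)R_2(z)},\qquad \beta(x,z)=\frac{R_1(z)R_2(x)-R_1(x)R_2(z)}{z-x}.$$

The $\delta\times\delta$ coefficient matrix of $\beta$ is the Bézout matrix of $R_1$ and $R_2$. It is nonsingular because the polynomials are coprime [19, Ch. 13]. As $z$ varies, the polynomials $\beta(\cdot,z)$ therefore span all polynomials of degree less than $\delta$. Together with $R_2$, they span all polynomials of degree at most $e$, for some $e\in\{\delta-1,\delta\}$. Consequently

$$E=\big\{\,(R(z_k)/R_2(z_k))_{k\in T}:\ \deg R\le e\,\big\}.$$

If $e\ge2$, the choice $R(x)=(x-z_l)(x-z_{l'})$ with distinct $l,l'\in T$ contradicts Step 2. Hence $\dim E\le2$.

We may now write $\boldsymbol\xi(z)=\mu_0(z)\mathbf 1+\mu_1(z)\boldsymbol\xi^0$ for a fixed vector $\boldsymbol\xi^0$. Since $\sum_k\mathbf y_k=\mathbf 0$, (B3) gives
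$$\mathbf v_j=\mu_1(z)\sum_{k\in T}\xi^0_k\,\mathbf y_k .$$
The direction of $\mathbf v_j$ thus depends only on that of $y$. The same is true of $\mathbf v_k$ for $k\in T$.

The image of $\Gamma$ in $\prod_{k\in S}\mathbb P(W_k)$ therefore has dimension at most $\dim Y-1=N_T-w-1$. The product itself has dimension $N_S-n=N_T-w$. This contradicts property 3). □

## APPENDIX C
## PROOF OF THEOREM 1

For $|S|\ge2$, let $Z_S$ be the set of tuples $(\mathbf v_k)\in\prod_{k\in S}(W_k\setminus\{\mathbf 0\})$ with $\operatorname{rank}\sum_{k\in S}\mathbf a_k\mathbf v_k^T\le1$. Let $\mathbf B$ have nonzero columns. By the criterion of [5], uniqueness fails only if, for some $S$, the directions of the columns of $\mathbf B_S$ lie in the image of $Z_S$ in $\prod_{k\in S}\mathbb P(W_k)$. These images do not involve $\mathbf C$, and it suffices to show that none of them is dense.

Suppose that one is dense, and take $S$ minimal with this property. Some irreducible component $\Gamma$ of $Z_S$ is then an ambiguity.

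If $|S|=2$, the two columns of $\mathbf A_S$ are independent, so the two columns of a generic $\mathbf B_S$ are parallel. Then $w(S)=k_B(S)=1$ and (5a)–(5c) all fail. Hence $|S|\ge3$.

Suppose that column $l$ of a generic $\mathbf B_S$ is outside the span of the others. After shrinking $\Gamma$, at each of its points there is a vector $\mathbf g$ with $\mathbf v_l^T\mathbf g=1$ and $\mathbf v_k^T\mathbf g=0$ for $k\ne l$. The matrix $\mathbf X=\sum_{k\in S}\mathbf a_k\mathbf v_k^T$ satisfies $\mathbf X\mathbf g=\mathbf a_l$, so $\mathbf X=\mathbf a_l\mathbf b^T$ for some $\mathbf b$. Then

$$\sum_{k\in S\setminus\{l\}}\mathbf a_k\mathbf v_k^T=\mathbf a_l(\mathbf b-\mathbf v_l)^T$$

has rank at most one. The image of $Z_{S\setminus\{l\}}$ is therefore dense, contrary to minimality.

Lemmas 1 and 2 now both apply to $S$. Their three inequalities are the negations of (5a)–(5c), which contradicts the hypothesis. □

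## APPENDIX D
## PROOF OF THEOREM 2

*Sufficiency.* Here $\sigma(S)=0$, $q(S)=P-1$ and $w(S)=P$. If (5a) fails, then $|S|>P$, so $k_B(S)=P$. Inequality (5b) then reads $|S|\le(P-1)(r_A(S)-1)$, which holds by (6).

*Necessity.* We use a degree argument of the kind applied to two generic matrices in [13]. Let $V$ be the range of $\mathbf A_S$ and let $r=\dim V$. The rank-one elements of $V\otimes\mathbb C^P$ form a smooth projective variety, the Segre variety. It has codimension $c(S)=(r-1)(P-1)$ and degree $\binom{r+P-2}{r-1}$ [18].

We may assume that the $\mathbf a_k\otimes\mathbf b_k$ are independent, since otherwise uniqueness fails. If $|S|\ge c(S)+2$ for some $S$, the projective span of the terms indexed by $S$ meets the Segre variety in infinitely many points. Uniqueness then fails.

Suppose therefore that $|S|\le c(S)+1$ for all $S$ with $|S|\ge2$, and fix an $S$ that violates (6). Then $|S|=c(S)+1>r+P-2$. Equivalently $(r-2)(P-2)>0$, so $r,P\ge3$.

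Fix $l\in S$. Every nonempty $T\subseteq S\setminus\{l\}$ satisfies $|T|\le c(T\cup\{l\})$. The right-hand side is $P-1$ times the rank of $\mathbf A_T$ modulo $\mathbf a_l$. Edmonds' theorem [20] states that a family of vectors splits into $m$ independent subfamilies if every subfamily has size at most $m$ times its rank. Hence $S\setminus\{l\}$ splits into $P-1$ sets whose columns are independent modulo $\mathbf a_l$.

On the $i$th set, let $\mathbf b_k$ represent the $i$th vector of a basis of $\mathbb C^P/\mathbb C\mathbf b_l$. The terms with $k\ne l$ then project to a basis of $(V/\mathbb C\mathbf a_l)\otimes(\mathbb C^P/\mathbb C\mathbf b_l)$. This space is the quotient of $V\otimes\mathbb C^P$ by the tangent space $\mathbf a_l\otimes\mathbb C^P+V\otimes\mathbf b_l$. So the span of the terms meets the Segre variety transversally at $\mathbf a_l\otimes\mathbf b_l$. Transversality is an open condition, and for generic $\mathbf B$ it holds at all $|S|$ points.

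If there were no further intersection point, Bézout's theorem would make the degree equal to $|S|$. However,

$$\binom{r+P-2}{r-1}=\sum_{i\ge0}\binom{r-1}{i}\binom{P-1}{i}>1+(r-1)(P-1)=|S|.$$

The span thus contains a further rank-one element, and (2) is not unique for generic $\mathbf B$. □

## REFERENCES

[1] X. Guo, S. Miron, D. Brie, S. Zhu, and X. Liao, "A CANDECOMP/PARAFAC perspective on uniqueness of DOA estimation using a vector sensor array," *IEEE Trans. Signal Process.*, vol. 59, no. 7, pp. 3475–3481, 2011.

[2] A. Nehorai and E. Paldi, "Vector-sensor array processing for electromagnetic source localization," *IEEE Trans. Signal Process.*, vol. 42, no. 2, pp. 376–398, 1994.

[3] N. D. Sidiropoulos, R. Bro, and G. B. Giannakis, "Parallel factor analysis in sensor array processing," *IEEE Trans. Signal Process.*, vol. 48, no. 8, pp. 2377–2388, 2000.

[4] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

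[5] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Process.*, vol. 52, no. 9, pp. 2625–2636, 2004.

[6] A. Stegeman, "On uniqueness conditions for CANDECOMP/PARAFAC and INDSCAL with full column rank in one mode," *Linear Algebra Appl.*, vol. 431, pp. 211–227, 2009.

[7] I. Domanov and L. De Lathauwer, "On the uniqueness of the canonical polyadic decomposition of third-order tensors—Part I: Basic results and uniqueness of one factor matrix," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013; arXiv:1301.4602.

[8] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023; arXiv:2103.15633.

[9] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693, 2026.

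[10] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 3, pp. 642–666, 2006.

[11] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: Relaxed uniqueness conditions and algebraic algorithm," *Linear Algebra Appl.*, vol. 513, 2017; arXiv:1501.07251.

[12] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, pp. 645–685, 1983.

[13] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, no. 3, pp. 1018–1037, 2012.

[14] I. Domanov and L. De Lathauwer, "Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015; arXiv:1405.6238.

[15] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, pp. 996–1000, 1989.

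[16] H. Derksen, "Kruskal's uniqueness inequality is sharp," *Linear Algebra Appl.*, vol. 438, pp. 708–712, 2013.

[17] K.-C. Tan, K.-C. Ho, and A. Nehorai, "Linear independence of steering vectors of an electromagnetic vector sensor," *IEEE Trans. Signal Process.*, vol. 44, no. 12, pp. 3099–3107, 1996.

[18] J. Harris, *Algebraic Geometry: A First Course*. New York: Springer, 1992.

[19] P. Lancaster and M. Tismenetsky, *The Theory of Matrices*, 2nd ed. Orlando, FL: Academic, 1985.

[20] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 67–72, 1965.
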